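# Timing Constants and the Logical Complexity of Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A run of a timed system yields a finite, linearly ordered graph whose weighted edges bound differences of time-stamps. The graph is realizable if all these bounds can be met. Akshay, Gastin, Jugé and Krishna showed that, for bounded integer weights, realizability is definable in monadic second-order logic (MSO). We ask how the logic needed depends on the constants. For every finite set of strict and non-strict real bounds, we determine whether realizability is definable in first-order logic, existential MSO, universal MSO or MSO, all with access to the order. The answer is arithmetic: with strict bounds, the weights $\{1,3,-2\}$ give a first-order property, while $\{1,5,-2\}$ give a property outside existential MSO. We then characterize the sets of integer guards for which feasible runs can always be recognized by an untimed automaton performing the same stack and queue operations. This already fails with one queue, one clock and the constants 1 and 2. With integer guards, the infeasible runs can always be recognized in this way.

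## 1 Introduction

Most analyses of real-time systems begin by getting rid of the real numbers. For timed automata, the region construction [4] replaces clock values with finitely many states. When a system also has stacks or queues whose messages age, unboundedly many real values are alive at once. It is then much less clear what finite information could replace them.

Akshay, Gastin, Jugé and Krishna [2] approach such systems through logic. They view a run as a linearly ordered graph, in which an edge from $u$ to $v$ labeled $<a$ or $\le a$ bounds the time difference $\mathsf{ts}(v)-\mathsf{ts}(u)$. Positive weights express deadlines and negative weights express minimum delays. For bounded integer weights, they define realizability of these graphs in EQ-ICPDL, a fragment of MSO. Their formula guesses the integer parts of the time-stamps modulo a constant. For strict bounds, it then performs a global search for cycles among the fractional parts.

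In that construction, as in the region construction, only the size of the largest constant matters. We ask whether the constants themselves matter: *for which constants can the guess, or the global search, be replaced by first-order reasoning?*

Our first contribution is a complete classification (Theorem 3). Suppose that weights of both signs occur and that their ratios are rational. Call the set of non-zero weights *narrow* if, possibly after changing all signs, it is contained in

$$\{-b,\ b,\ 2b,\ 3b,\dots\}\qquad\text{or}\qquad\{-b,\ a,\ a+b\}$$

for some $a,b>0$. Call it *wide* otherwise. The table gives the result for first-order logic (FO), existential MSO (EMSO) and universal MSO (UMSO).

| Non-zero weights | Comparisons | FO | EMSO | UMSO, MSO |
|---|---|---|---|---|
| all of one sign | any | yes | yes | yes |
| narrow | all positive or all negative bounds strict | yes | yes | yes |
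| narrow | otherwise | no | yes | yes |
| wide | no strict bound | no | yes | yes |
| wide | some strict bound | no | no | yes |
| both signs, an irrational ratio | any | no | no | no |

The dividing line comes from walks on the integers. Wide sets of steps allow two infinite walks to travel in opposite directions without meeting, and narrow sets do not. In the wide case, a run can hide a permutation along each of the two walks, and realizability forces the permutations to agree.

Our second contribution determines when an analogue of the region construction exists for systems with clocks, stacks, queues and integer guards (Theorem 13). We allow arbitrary finite information in states and messages, but keep the data structure operations unchanged. Such a construction exists for all systems over a given set of bounds unless the weights are wide and some bound is strict. The *infeasible* runs can be recognized for every finite set of integer bounds.

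**Related work.** The closest work is [2]. It gives MSO definability for commensurable weights, and its treatment of non-strict bounds, which follows [3] and rests on digitization [14], gives EMSO definability in that case. Its negative result concerns graphs that are not linearly ordered. To our knowledge, the dependence on the constants has not been studied. The descriptive classification of temporal constraint problems in [6] concerns fixed-point logics and unordered instances without numerical constants.

The bounds $\le1$ and $<-1$ are those of the Scott–Suppes theorem on semiorders [17], which is a precursor of our first-order cases. Two thresholds are studied in [13].

Schwentick [16] separated EMSO from UMSO on ordered graphs, using connectivity. Our EMSO lower bound combines a locality argument in the tradition of [12, 16] with the idea of counting permutations across a cut, which Kari and Moore [15] used for acyclicity in pictures. Here the cut is not a point in time. It separates two interleaved families of time intervals.

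A single timed stack can be untimed [1, 9], and we reuse the observation of Clemente and Lasota [9] that nested stack constraints are redundant. Clemente [8] classifies networks with timed queues by decidability of emptiness. Our question concerns expressiveness, and places no bound on tree-width.

## 2 Preliminaries

**Weighted graphs.** A *label* is a pair $(\triangleleft,a)$ with ${\triangleleft}\in\{<,\le\}$ and *weight* $a\in\mathbb R$. It is *strict* if $\triangleleft$ is $<$, and *closed* otherwise. Throughout, $\Lambda$ is a finite set of labels.

A *$\Lambda$-graph* is a finite non-empty linear order $(V,\prec)$ with a set of edges $(u,\triangleleft,a,v)$, where $(\triangleleft,a)\in\Lambda$. It is *realizable* if some non-decreasing map $\mathsf{ts}:V\to\mathbb R$ satisfies $\mathsf{ts}(v)-\mathsf{ts}(u)\triangleleft a$ for every edge. Multiplying all weights by a positive number preserves realizability.

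**Walks.** A *walk* may use the edges of the graph and the *order edges* $(v,\le,0,u)$ for $u\preceq v$. Its *weight* is the sum of the weights of its edges. Its *size* is its number of edges of non-zero weight, counted with repetition. A walk, closed or not, is *bad* if its weight is negative, or if its weight is zero and it contains a strict edge.

**Lemma 1.** *A graph is non-realizable iff it has a bad closed walk, iff it has a bad simple cycle.*

This is the usual negative-cycle criterion for difference constraints [10], applied after replacing each $(<,a)$ with $(\le,a-\varepsilon)$ for small $\varepsilon>0$.

**Logics.** Formulae use the order $\prec$ and one binary relation for each label. An EMSO sentence has the form $\exists Z_1\dots\exists Z_k\,\varphi$, where the $Z_i$ range over sets of vertices and $\varphi$ is first-order. UMSO consists of the negations of EMSO sentences. Both FO and EMSO are closed under backward translation along first-order interpretations, including those that make a fixed number of copies of each vertex [11]. We write $G\equiv_q H$ if Duplicator wins the $q$-round first-order Ehrenfeucht–Fraïssé game on $G$ and $H$.

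## 3 Logical complexity of realizability

### 3.1 The first main result: a classification by constants

Let $W$ be the set of non-zero weights of labels in $\Lambda$. Let $W_\le\subseteq W$ be the set of non-zero weights of closed labels in $\Lambda$.

**Definition 2.** A finite set of non-zero reals is *two-sided* if it has elements of both signs, and *one-sided* otherwise. It is *commensurable* if all ratios of its elements are rational. A two-sided commensurable set $W$ is *narrow* if $W$ or $-W$ is contained in $\{-b,b,2b,3b,\dots\}$ or in $\{-b,a,a+b\}$ for some $a,b>0$. Every other two-sided commensurable set is *wide*.

**Theorem 3.** *Let $\Lambda$ be a finite set of labels. Realizability of $\Lambda$-graphs is definable*

1. *in FO iff $W$ is one-sided, or $W$ is narrow and $W_\le$ is one-sided;*
2. *in EMSO iff $W$ is one-sided, or $W$ is narrow, or $W$ is wide and $\Lambda$ has no strict label;*
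3. *in UMSO iff it is definable in MSO, iff $W$ is one-sided or commensurable.*

For instance, [2] uses all labels with integer weights of absolute value less than $M$. Realizability is then in FO only for $M=1$, in EMSO only for $M\le2$, and in UMSO for every $M$.

Whenever $W$ is two-sided and commensurable, we rescale so that $W\subseteq\mathbb Z$ and $\gcd W=1$. We then put $K=\max\{|w|:w\in W\}$.

### 3.2 Narrow and wide sets of steps

A *$W$-path* is a sequence of integers whose consecutive differences lie in $W$. We first show that, with a narrow set of steps, a path cannot make a long round trip without meeting itself.

**Lemma 4.** *If $W$ is narrow, there is an integer $L$ such that every $W$-path $x_0,\dots,x_m$ with distinct terms and $|x_m-x_0|\le K$ has $m\le L$.*

*Proof.* By symmetry, we may assume that $x_0=0$ and that $W$ itself has one of the two forms in Definition 2.

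In the first form, $-1$ is the only negative step. A path that exceeds $2K$ lands in $(K,2K]$ on its way up, and visits every integer of this interval on its way down to $x_m$. A path that goes below $-2K$ visits every integer of $[-2K,-K)$ on its way down, and lands in this interval on its way up. Both are impossible, so $m\le4K$.

In the second form, $W\subseteq\{-b,a,a+b\}$ with $a,b$ positive integers. We use a discrete version of the argument for the universal chord theorem. Give duration 1 to the steps $a+b$ and $-b$, and duration 2 to the step $a$. Let $S\ge m$ be the total duration. Each integer instant in $[0,S]$ is either a *stop*, where the path is at one of its terms, or the *midpoint* of a step $a$.

Define $z(s)$ by $z(0)=0$, letting $z$ increase by 1 during a step $a+b$, decrease by 1 during a step $-b$, and stay constant during a step $a$. Then $s$ is a stop iff $z(s)\equiv s\pmod2$. Put $\ell=a+2b$ and

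$$x(s)=\frac{as+\ell z(s)}2 .$$

At each stop, $x(s)$ is the current term of the path. For $0\le s\le S-\ell$, put

$$g(s)=z(s+\ell)-z(s)+a,\qquad\text{so that}\qquad x(s+\ell)-x(s)=\tfrac{\ell}{2}\,g(s).$$

Since $\ell+a$ is even, $g(s)$ is even iff $s$ and $s+\ell$ are both stops or both midpoints.

The function $g$ never vanishes. Indeed, if $g(s)=0$ and both instants are stops, the path repeats a term. If both are midpoints, then $s-1$ and $s-1+\ell$ are stops and $g(s-1)=0$, with the same conclusion.

Next, $|g(s+1)-g(s)|\le2$. Equality requires $z$ to move just after both $s$ and $s+\ell$, in which case both are stops and $g(s)$ is even. So $g$ cannot jump between $1$ and $-1$, and hence has constant sign. As $x$ moves by at most $a+b$ per instant, we get

$$K\ \ge\ |x(S)|\ \ge\ \lfloor S/\ell\rfloor\,\ell/2-\ell(a+b).$$

This bounds $S$, and therefore $m$. ∎

With a wide set of steps, there are disjoint periodic paths in opposite directions.

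**Lemma 5.** *If $W$ is wide, there are integers $N>0$ and $y$, a set $U\subseteq\mathbb Z$ with $U+N=U$, and words $\alpha,\beta$ over $W$ with sums $N$ and $-N$, such that the path from $0$ with steps $\alpha$ lies in $U$ and the path from $y$ with steps $\beta$ avoids $U$.*

*Proof.* Consider the following condition.

$(*)$ There are $w\in W$, an integer $j\ge1$, and a word $\rho$ over $W$ with fewer than $|w|$ letters and sum $-jw$.

If $(*)$ holds, a path with steps $\rho$ meets fewer than $|w|$ residue classes modulo $w$, since its two ends are congruent. A path with steps $w^j$ can be placed in one of the other classes. Let $N=j|w|$. Of the words $\rho$ and $w^j$, let $\alpha$ be the one with positive sum and $\beta$ the other. Translate both paths so that the $\alpha$-path starts at $0$, and let $U$ be the union of the classes it meets. This gives the conclusion.

We now assume that $(*)$ fails and show that $W$ is narrow. Let $a,a',-b\in W$ with $a,a',b>0$.

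- If $d=\gcd(a,b)>1$, the word $a^{b/d}$ satisfies $(*)$ for $w=-b$. So $a$ and $b$ are coprime.
- If $a'\not\equiv a\pmod b$, then $a'\equiv ka$ for some $2\le k\le b$, and the word $a'a^{b-k}$ satisfies $(*)$ for $w=-b$. So $a'\equiv a\pmod b$.

Thus the positive elements are congruent modulo each negative element. By symmetry, the negative elements are congruent modulo each positive element. If there were two elements of each sign, we would have both $\max W>|\min W|$ and $|\min W|>\max W$. So, up to a change of sign, $W$ has a single negative element $-b$.

If $b=1$, then $W$ is narrow. Otherwise, let $a$ be the least positive element, and suppose that $a'=a+kb\in W$ with $k\ge2$. The word $a\,(-b)^{a'-k}$ has $a'-k+1<a'$ letters and sum $-(b-1)a'$, so it satisfies $(*)$ for $w=a'$. Hence $W\subseteq\{-b,a,a+b\}$. ∎

### 3.3 Defining realizability

#### 3.3.1 Short obstructions

Write $u\leadsto v$ if there is a walk of size 0 from $u$ to $v$. This holds iff, for every $w$ with $u\preceq w\prec v$, some edge of weight 0 goes from a vertex $\preceq w$ to a vertex $\succ w$. Hence $\leadsto$ is first-order definable.

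Let $\mathsf{Bad}_k$ be the FO sentence asserting that there is a cyclic sequence of at most $k$ edges such that:

- their total weight is negative, or it is zero and one of them is strict;
- the target of each is related by $\leadsto$ to the source of the next.

This sentence implies non-realizability. It holds whenever there is a bad closed walk of size less than $k$: list its non-zero edges and, if needed, one strict edge of weight 0.

Call a graph *separated* if, for every vertex $u$ with successor $v$, it contains the edge $(u,\le,0,v)$ or the edge $(v,<,0,u)$. Such a graph prescribes which events are simultaneous.

**Lemma 6.** *Let $W$ be narrow, let $L$ be as in Lemma 4, and let $G$ be a non-realizable $\Lambda$-graph. If $W_\le$ is one-sided or $G$ is separated, then $G$ has a bad closed walk of size at most $L+1$.*

*Proof.* Let $C$ be a bad closed walk of minimum size $m$. We may assume $m\ge2$. A *split* is a decomposition of a cyclic shift of $C$ into two walks of positive size, $P$ from $u$ to $v$ and $Q$ from $v$ to $u$. Since the order is linear, one of $P,Q$ can be closed by an order edge. By minimality, $P$ and $Q$ are therefore not both bad.

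We claim that $P$ never has weight 0. Suppose that it does, so that $Q$ has the same weight as $C$.

If $W_\le$ is one-sided, every walk of weight 0 and positive size contains a strict edge, because it uses both signs. Then $P$ and $Q$ are both bad, a contradiction.

If $G$ is separated, one of the following holds.

- There are walks of size 0 in both directions between $u$ and $v$. Then both $P$ and $Q$ can be closed, and one of them is bad.
- There is a walk of size 0, containing a strict edge, from the later of $u,v$ to the earlier. It closes $P$ or $Q$, both of which have weight at most 0.

Either way we obtain a smaller bad closed walk. This proves the claim.

Now shift $C$ so that it ends with an edge $e$ of negative weight, and write $C=Qe$. Since $e$ is bad, $Q$ is not, so the weight of $Q$ lies in $[0,K]$. By the claim, the partial sums $0=x_0,\dots,x_{m-1}$ of the non-zero weights of $Q$ are distinct. Lemma 4 gives $m-1\le L$. ∎

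**Proposition 7.** *Realizability is in FO if $W$ is one-sided, or if $W$ is narrow and $W_\le$ is one-sided. For every narrow $W$, it is in EMSO, with a single set quantifier.*

*Proof.* If no weight is negative, all bad closed walks have size 0. Suppose that no weight is positive. A negative edge from $u$ to some $v\succeq u$ forms a bad closed walk with an order edge. If there is no such edge, then in any bad closed walk we can replace all negative edges but one with order edges. So $\neg\mathsf{Bad}_2$ defines realizability when $W$ is one-sided.

If $W$ is narrow and $W_\le$ is one-sided, then $\neg\mathsf{Bad}_{L+2}$ defines it, by Lemma 6.

Finally, let $W$ be narrow. Given $Z\subseteq V$, obtain $G_Z$ by adding, for each $u$ with successor $v$, the edge $(u,\le,0,v)$ if $u\in Z$ and the edge $(v,<,0,u)$ otherwise. Then $G$ is realizable iff some $G_Z$ is. The graph $G_Z$ is separated, has no new non-zero weight, and is first-order definable from $G$ and $Z$. By Lemma 6, the required sentence is "there is $Z$ such that $G_Z\models\neg\mathsf{Bad}_{L+2}$". ∎

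#### 3.3.2 Certificates for arbitrary integer weights

A non-decreasing map $h:V\to\mathbb Z$ can be encoded by coloring each vertex after the first with the increment of $h$ at that vertex, truncated at $K+1$. Every such coloring encodes some map. For $u\preceq v$, the value $\min(h(v)-h(u),K+1)$ is the truncated sum of the colors in $(u,v]$, which is first-order definable. So an EMSO sentence can guess $h$ and compare differences $h(v)-h(u)$ with integers in $[-K,K]$.

This is a variant of the time-stamping modulo $M$ of [2], and the first assertion below is due to that paper.

**Proposition 8.** *Let $W$ be two-sided and commensurable. If $\Lambda$ has no strict label, realizability is in EMSO. Whatever the labels, it is in UMSO.*

*Proof.* With closed integer labels, $\lfloor\mathsf{ts}\rfloor$ is a realization whenever $\mathsf{ts}$ is. So it suffices to guess an integer realization.

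For the second assertion, we express non-realizability in EMSO. An edge from $u$ to $v$ is *dominated* if a different edge with the same label goes from some $u'\preceq u$ to some $v'\succeq v$. Every dominated edge is implied by an undominated one. Moreover, each vertex has at most one outgoing undominated edge with a given label.

A *certificate* consists of a non-decreasing map $h:V\to\mathbb Z$ and a set $F$ of edges, each undominated or an order edge from a vertex to its predecessor, such that:

1. $F$ is a union of vertex-disjoint simple cycles;
2. $h(v)-h(u)\ge a$ for every $(u,\triangleleft,a,v)\in F$;
3. $h$ violates the constraint of some edge of $F$.

The set $F$ is determined by coloring each vertex with the kind of its outgoing edge in $F$, if any. Condition 1 says that each vertex has equal in-degree and out-degree in $F$, at most 1. Hence the existence of a certificate is in EMSO.

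Given a certificate, sum condition 2 around the cycle through the violated edge. The cycle has weight at most 0. If the weight is 0, all the inequalities are equalities, so the violated edge is strict. Thus the cycle is bad.

Conversely, let $G$ be non-realizable. Choose a minimal non-realizable set $E_0$ of undominated edges, and a bad simple cycle $C$ of the graph with edge set $E_0$. Choose an edge $e=(p,\triangleleft,a,q)\in E_0$ on $C$, taking it strict if $C$ has weight 0.

The graph with edge set $E_0\setminus\{e\}$ has no negative cycle. In this graph, let $h(v)$ be the least weight of a walk from $q$ to $v$. Because of the order edges, $h$ is defined and non-decreasing on an initial segment of $V$, which contains $p$ and $q$. Extend it to $V$ by its maximum value.

Take a least-weight simple path from $q$ to $p$ whose order edges go to immediate predecessors. Its edges satisfy condition 2 with equality. Let $F$ consist of this path and $e$. Since $C\setminus\{e\}$ is a walk from $q$ to $p$,

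$$h(q)-h(p)=-h(p)\ \ge\ a-\operatorname{weight}(C).$$

So $e$ satisfies condition 2 and, by its choice, is violated. ∎

### 3.4 Wide sets with a strict label are beyond EMSO

An *$m$-level structure* is a finite linearly ordered structure with $m$ additional unary predicates $V_1,\dots,V_m$, its *levels*, that partition it into consecutive, possibly empty intervals. It has *span $K$* if its binary relations other than the order link $V_i$ and $V_j$ only when $|i-j|\le K$.

The next lemma says that first-order logic sees only a constant number of bits per level, however large the levels are.

**Lemma 9.** *Fix $q$, $K$ and a finite signature of unary and binary relations. There is a constant $c$ such that, for every $m$, the $m$-level structures of span $K$ over this signature fall into at most $c^m$ classes of $\equiv_q$. Here $\equiv_q$ takes the level predicates into account.*

*Proof.* Put $r_0=0$ and $r_k=3r_{k-1}+K$. For a set $I$ of indices, let $G[I,k]$ be the substructure of $G$ on the levels at distance at most $r_k$ from $I$.

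The structure $G[\{i\},q]$ involves at most $2r_q+1$ level predicates. So its $\equiv_q$-class has at most $c$ possible values, with $c$ independent of $i$ and $m$. It suffices to prove that $G\equiv_qH$ whenever $G[\{i\},q]\equiv_qH[\{i\},q]$ for all $i$.

We use two facts. First, winning strategies preserve levels, so they restrict to any set of levels containing the chosen elements. Second, winning strategies on two sets of levels at distance more than $K$ combine into a winning strategy on their union. Indeed, no edge joins the two sets, and the order between them is determined by the levels.

Duplicator maintains the following invariant. With $k$ rounds left, corresponding elements of the chosen tuples $\bar u,\bar v$ have equal levels, and for the set $I$ of these levels,

$$(G[I,k],\bar u)\equiv_k(H[I,k],\bar v).$$

Initially $I$ is empty and this is trivial. Suppose that Spoiler plays in level $i$.

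- If $i$ is within distance $2r_{k-1}+K$ of $I$, then $G[I\cup\{i\},k-1]$ is contained in $G[I,k]$, and likewise for $H$. Duplicator answers using the invariant, and restricts her strategy.
- Otherwise, she answers using $G[\{i\},q]\equiv_qH[\{i\},q]$. The levels within $r_{k-1}$ of $i$ are at distance more than $K$ from those within $r_{k-1}$ of $I$. She restricts the two strategies to these sets and combines them.

At $k=0$, the invariant says that she has won. ∎

**The graphs $G_\pi$.** Assume that $W$ is wide and that $\Lambda$ has a strict label. Take $N,y,U,\alpha,\beta$ as in Lemma 5, and regard $\alpha,\beta$ as words over $\Lambda$ by choosing a label for each weight. Since $W$ is two-sided with gcd 1, every integer is a non-empty sum of elements of $W$. So we can choose non-empty words $\gamma,\delta$ over $\Lambda$, of weights $y$ and $-y$, such that $\gamma$ contains a strict label.

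For a permutation $\pi$ of $\{1,\dots,n\}$, form the word

$$\lambda_1\cdots\lambda_s=\prod_{i=1}^n\ \gamma\;\beta^{\,i+\pi(i)}\;\delta\;\alpha^{\,\pi(i)+i+1}.$$

The graph $G_\pi$ is a single path with vertices $0,\dots,s$ and an edge labeled $\lambda_k$ from $k-1$ to $k$. The *level* $x_k$ of vertex $k$ is $N$ plus the weight of $\lambda_1\cdots\lambda_k$. We order the vertices by the distinct values

$$\mathsf{ts}(k)=x_k-\frac{k}{s+1}.$$

Thus vertices are ordered by level, and within a level, those visited later by the path come first. Along an edge of weight $a$, the map $\mathsf{ts}$ changes by $a-1/(s+1)$. Hence $G_\pi$ is realizable.

The $i$-th factor of the word gives four consecutive subpaths.

| Subpath | Word | From level | To level |
|---|---|---|---|
| top crossing $T_i$ | $\gamma$ | $iN$ | $y+iN$ |
| descent $D_i$ | $\beta^{i+\pi(i)}$ | $y+iN$ | $y-\pi(i)N$ |
| bottom crossing $B_{\pi(i)}$ | $\delta$ | $y-\pi(i)N$ | $-\pi(i)N$ |
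| ascent $A_i$ | $\alpha^{\pi(i)+i+1}$ | $-\pi(i)N$ | $(i+1)N$ |

Ascents use only levels in $U$, and descents use only levels outside $U$. The levels along each crossing $T_i$ or $B_r$ do not depend on $\pi$.

**Proposition 10.** *Every EMSO sentence that holds in all the graphs $G_\pi$ also holds in a non-realizable $\Lambda$-graph.*

*Proof.* Let the sentence be $\exists\bar Z\,\varphi$, with $\varphi$ of quantifier rank $q$. Fix $n$. Expand each $G_\pi$ with witnesses $\bar Z$ and with its level predicates. Also mark the $k$-th vertex of each top crossing with a predicate $(\gamma,k)$, and the $k$-th vertex of each bottom crossing with a predicate $(\delta,k)$. A marked vertex is identified by its mark and its level, and the same pairs of mark and level occur for every $\pi$.

Let $X_\pi$ be the substructure on the levels in $U$, and $Y_\pi$ the substructure on the other levels. All edges between them belong to crossings.

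For permutations $\pi,\sigma$, let $X_\pi\oplus Y_\sigma$ be the disjoint union of $X_\pi$ and $Y_\sigma$, with vertices of different parts ordered by level, and with the crossing edges between the two parts restored. Relations between the parts depend only on marks and levels, and $X_\sigma\oplus Y_\sigma=G_\sigma$. Playing the identity on $Y_\sigma$, we see that

$$X_\pi\equiv_qX_\sigma\quad\Longrightarrow\quad X_\pi\oplus Y_\sigma\equiv_qG_\sigma .$$

The structures $X_\pi$ have span $K$, and their levels lie in a common interval of length $O(n)$. Apart from the levels, their signature does not depend on $n$. By Lemma 9, they fall into $2^{O(n)}$ classes. For large $n$ this is less than $n!$, so $X_\pi\equiv_qX_\sigma$ for some $\pi\ne\sigma$. Then $H=X_\pi\oplus Y_\sigma$ satisfies $\varphi$.

It remains to find a bad closed walk in $H$. This graph contains all the crossings, the ascents of $G_\pi$ and the descents of $G_\sigma$. Since $\pi^{-1}\sigma$ is not the identity, there are $i<j$ with $\pi(i)=\sigma(j)$. Let $o_k$ be the vertex of level 0 that $A_k$ reaches after $\pi(k)$ copies of $\alpha$. As $j-1\ge i$, we have $o_{j-1}\preceq o_i$.

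Follow $T_j$, then $D_j$, then $B_{\sigma(j)}=B_{\pi(i)}$, and then $A_i$ as far as $o_i$. Take the order edge to $o_{j-1}$, and follow the rest of $A_{j-1}$, which ends at the start of $T_j$. The weight of every edge of this closed walk equals its change of level, so the total weight is 0. Since $T_j$ contains a strict edge, the walk is bad. ∎

### 3.5 The remaining lower bounds

**Proposition 11.** *If $W$ is commensurable and $W_\le$ is two-sided, realizability is not in FO.*

*Proof.* After rescaling, $\Lambda$ contains $(\le,a)$ and $(\le,-b)$ with $a,b$ coprime positive integers. For $n\ge2(a+b)$, take the vertices $0\prec\dots\prec n$ and all edges of the forms

$$(u,\le,a,u+2a)\qquad\text{and}\qquad(u+2b,\le,-b,u).$$

Obtain $H_n$ by merging $0$ with $1$, and $n-1$ with $n$.

Let $\mathsf{ts}$ be a realization, viewed as a map on $\{0,\dots,n\}$. The quantity $\mathsf{ts}(u)-u/2$ does not increase along edges. Any $a+b$ consecutive vertices of the same parity lie on a common cycle, because adding $a$ modulo $a+b$ is a cyclic permutation. So this quantity is constant on each parity class.

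From $\mathsf{ts}(0)=\mathsf{ts}(1)$ we get $\mathsf{ts}(u)=\mathsf{ts}(0)+\lfloor u/2\rfloor$. Then $\mathsf{ts}(n-1)=\mathsf{ts}(n)$ forces $n$ to be odd. Conversely, $\lfloor u/2\rfloor$ is a realization when $n$ is odd.

The edges of $H_n$ are first-order definable from its order, uniformly in $n$. But FO cannot express the parity of a large linear order. ∎

**Proposition 12.** *If $W$ is two-sided and not commensurable, realizability is not in MSO.*

*Proof.* There are $a,-b\in W$ with $a,b>0$ and $a/b$ irrational. Fix labels with these weights. To a word $w\in\{0,1\}^*$, associate a graph on its positions, with an extra first and an extra last vertex. A chain of edges of weight $a$ goes forward from the first vertex, through the positions of the 0s, to the last. A chain of edges of weight $-b$ returns through the positions of the 1s. The chains have $P=|w|_0+1$ and $Q=|w|_1+1$ edges.

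Realizability implies $Pa\ge Qb$, and hence $Pa>Qb$. Conversely, if $Pa>Qb$, choose $t$ with $Qb<t<Pa$. Divide $[0,t]$ into $P$ equal parts and into $Q$ equal parts. Listing the interior division points in order, with ties broken arbitrarily, gives a word with these counts whose graph is realizable.

Suppose that realizability is in MSO. By the theorems of Büchi and Parikh, the set of pairs of positive integers $(P,Q)$ with $Pa>Qb$ is then semilinear. Each non-zero period $(p,q)$ satisfies $pa-qb\ge0$, and hence $pa-qb>0$. So only finitely many pairs in the set have $Pa-Qb<b$. But $(P,\lfloor Pa/b\rfloor)$ is such a pair for every large $P$. ∎

*Proof of Theorem 3.* Propositions 7 and 8 give all the positive assertions. If $W$ is two-sided and not commensurable, Proposition 12 excludes all four logics. If $W$ is wide and $\Lambda$ has a strict label, Proposition 10 excludes EMSO and FO. In the remaining cases where FO must be excluded, $W$ is commensurable and $W_\le$ is two-sided, so Proposition 11 applies. ∎

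## 4 Untiming timed systems with data structures

### 4.1 Instruction sequences and untimed recognizers

We use the model of [2, Section 4]. Fix finitely many clocks, stacks and queues. An *instruction* performs at most one write or read, checks some guards, and then resets some clocks. A *guard* compares a constant with a clock, with the age of the message being read, or with the difference of two such values. An equality counts as two guards.

A sequence $\tau$ of instructions is *valid* if its first instruction just resets all clocks, it never reads from an empty data structure, and it leaves all data structures empty. A timed system is a regular set of instruction sequences.

A guard at position $i$ is a constraint $\mathsf{ts}(v)-\mathsf{ts}(u)\triangleleft a$. Each of $u,v$ is $i$ itself, the last reset of a given clock before $i$, or the write matching $i$. We call $(\triangleleft,a)$ the *label* of the guard. For example, $x<1$ has label $(<,1)$, and the age guard $d\ge2$ has label $(\le,-2)$.

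A valid sequence is *feasible* if the weighted graph of these constraints is realizable, and *infeasible* otherwise. This weighted graph is first-order definable in the structure $G_\tau$ formed by the ordered positions, their instructions, and the edges from writes to matching reads.

An *untimed recognizer* is a nondeterministic finite automaton that reads $\tau$ and has its own copy of each data structure, over a finite message alphabet of its choice. It writes or reads one message exactly when $\tau$ does. A set of valid sequences is *recognizable* if it consists of the valid sequences accepted by such an automaton.

Without data structures, the region automaton is a recognizer for feasibility. In general, the product of a timed system with a recognizer for feasibility is an untimed system with exactly the feasible runs of the original.

**Theorem 13.** *Let $\Lambda$ be a finite set of labels with integer weights, and consider the valid sequences whose guards have labels in $\Lambda$.*

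1. *For every choice of clocks, stacks and queues, the infeasible sequences are recognizable.*
2. *The feasible sequences are recognizable for every such choice iff $W$ is not wide or $\Lambda$ has no strict label.*

*Moreover, the feasible sequences are not recognizable with one queue $d$, one clock $x$, and the guards $d\le2$, $d\ge2$ and $x<1$.*

### 4.2 From formulae to recognizers

We use a theorem of Bollig, Fortin and Gastin [7, Theorem 3]. It concerns finite message sequence charts over a fixed finite set of processes, with FIFO channels between distinct processes. It states that every EMSO sentence using the process, message and happened-before relations is equivalent to a communicating finite-state machine.

**Lemma 14.** *Every recognizable set is EMSO-definable among the structures $G_\tau$ of valid sequences. If there are no stacks, the converse holds, also when instructions carry extra labels from a finite set.*

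*Proof.* For the first assertion, guess the transition taken at each position and check it along successor and data structure edges.

For the converse, turn $\tau$ into a chart. One main process executes $\tau$. For each queue, a relay process receives each written message and immediately sends it back, and the main process receives it at the matching read. The structure $G_\tau$ is first-order definable in this chart, so the cited theorem gives a machine for the translated sentence.

A recognizer simulates this machine by storing the states of all processes. At a write, it simulates the send and both transitions of the relay, and enqueues the relay's answer. At a read, it dequeues this answer and simulates its reception. ∎

*Proof of the positive assertions of Theorem 13.* By Theorem 3, the relevant property of weighted graphs, realizability or non-realizability, is in EMSO. To apply Lemma 14, we first eliminate the stack edges, following the idea of [9].

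Fix a stack and a guard $g$ involving the age of its messages. Consider the messages whose read checks $g$. For each, $g$ relates its write $p$ to a position $o$, which is either its read or the last reset of a fixed clock before its read. If a message with positions $p',o'$ is nested inside one with positions $p,o$, then $p\prec p'$ and $o'\preceq o$. Hence

$$\mathsf{ts}(o')-\mathsf{ts}(p')\le\mathsf{ts}(o)-\mathsf{ts}(p)$$

for every non-decreasing $\mathsf{ts}$. If $g$ bounds this difference from above, we need only keep the constraints of the outermost of these messages. If it bounds it from below, we need only keep those of the innermost.

Mark the writes and reads of the kept messages, separately for each stack and guard. Correctness of the marks is an MSO property of the nested word of that stack. MSO properties of nested words are recognized by nested word automata [5], so a recognizer can guess and check the marks.

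For a given stack and guard, the kept messages occupy disjoint intervals. So a marked read matches the last marked write before it. The weighted graph of all remaining constraints is therefore first-order definable from the order, the instructions, the marks and the queue edges. Apply Lemma 14, treating stack operations and marks as extra labels, and take the product with the recognizers that check the marks. ∎

### 4.3 Systems that cannot be untimed

*Proof of the negative assertions of Theorem 13.* We turn the graphs $G_\pi$ into instruction sequences.

Given a $\Lambda$-graph $G$, obtain $G'$ by splitting every vertex $v$ into consecutive vertices $v^{\rm out}\prec v^{\rm in}$. An edge from $u$ to $v$ becomes an edge from $u^{\rm out}$ to $v^{\rm in}$. Then $G'$ is realizable iff $G$ is. In one direction, give both copies the time-stamp of $v$. In the other, give $v$ the time-stamp of $v^{\rm out}$.

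Suppose that each label is assigned to a queue or to a clock. Call $G$ *suitable* if it satisfies the following first-order conditions.

- All in-degrees and out-degrees are at most 1.
- Edges of positive weight go strictly forward, and all others go strictly backward.
- In $G'$, edges assigned to the same queue are never nested, and edges assigned to the same clock span disjoint intervals.

For suitable $G$, let $\tau(G)$ consist of the initial reset followed by one instruction for each vertex of $G'$. The earlier end of each edge writes to its queue or resets its clock. The later end checks the guard expressing the edge, and performs the read in the case of a queue. The other vertices do nothing.

This sequence is valid, and its weighted graph is $G'$ preceded by an isolated vertex. Moreover, $G_{\tau(G)}$ is obtained from $G$ by a first-order interpretation with a fixed number of copies. If feasibility were recognizable, Lemma 14 would give an EMSO sentence for "suitable and realizable". This contradicts Proposition 10, provided that all the graphs $G_\pi$ are suitable.

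The first two conditions always hold for $G_\pi$. Two edges of $G_\pi$ with the same label have the same time difference under $\mathsf{ts}$, so they are not nested, before or after splitting. Hence one queue for each label makes all $G_\pi$ suitable. This proves the negative part of assertion 2.

For the last assertion, let $\Lambda=\{(\le,2),(\le,-2),(<,1)\}$. Build $G_\pi$ from $N=2$, $y=1$, $U=2\mathbb Z$ and

$$\alpha=(\le,2),\qquad\beta=(\le,-2),\qquad\gamma=(<,1),\qquad\delta=(\le,-2)(<,1).$$

Assign both closed labels to $d$ and the strict label to $x$. Edges of weight $2$ join consecutive even levels, and edges of weight $-2$ join consecutive odd levels. So an edge of one kind is never nested in an edge of the other. For each $1\le i\le n$, there is one strict edge from level $2i$ to $2i+1$ and one from level $-2i-1$ to $-2i$. There are no other strict edges, and these span disjoint intervals. Thus all $G_\pi$ are suitable. ∎

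## 5 Extension: strictly increasing time

Some timed models forbid simultaneous events. Call a graph *strictly realizable* if it has a strictly increasing realization. For two-sided commensurable weights, the intermediate case of Theorem 3 then disappears, and the comparisons no longer matter.

**Corollary 15.** *Strict realizability of $\Lambda$-graphs is in FO if $W$ is narrow. It is in UMSO but not in EMSO if $W$ is wide.*

*Proof.* A graph $G$ is strictly realizable iff the separated graph $G_\emptyset$ from the proof of Proposition 7 is realizable. Lemma 6 and Proposition 8 give the upper bounds.

Let $W$ be wide, and suppose that an EMSO sentence $\psi$ defines strict realizability. Build the graphs $G_\pi$ over $\Lambda\cup\{(<,0)\}$. Their realizations $\mathsf{ts}$ are strictly increasing. The conjunction of $\psi$ with "every edge labeled $(<,0)$ goes strictly backward" holds in all of them, and only in realizable graphs. This contradicts Proposition 10. ∎

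## 6 Conclusion

We classified the finite sets of timing bounds by the logic needed to define realizability of finite linear graphs. For commensurable weights of both signs and at least one strict bound, EMSO suffices exactly when the weights do not allow two opposite paths on the integers to avoid each other. The same condition decides whether all systems with these bounds can be untimed without changing their stack and queue operations.

Theorem 13 concerns existence, and we have not tried to make the recognizers small. Their optimal size remains open. So does the extension to the clock renamings of [2], which let time values travel through stacks and escape the redundancy argument of Section 4.2.
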